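# Detecting the Highest-Order Noise of Atomic Clocks: Shortest Measurement Time up to Order-Independent Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an atomic clock must be observed before its highest-order noise can be detected. We use the standard Gaussian model of a given order $n\ge2$, with unknown initial values and exact readings. Our three results are stated in terms of an explicit time constant $D$ determined by the noise intensities.

First, for a record of length $T\le D/2$, the two error probabilities of any test sum to at least $1-T/D$.

Second, we consider threshold tests on estimates of the higher-order Allan variance, with the best difference order, averaging time and overlap. At a fixed error probability, they need a record of length $(2\pi/e+o(1))\sqrt{3n/\log n}\,D$ in the worst case as $n\to\infty$.

Third, we construct a data-driven aggregation that does not know the intensities and needs only a constant multiple of $D$, where the constant depends on the error probability but not on $n$. It also estimates the highest-order intensity at the minimax relative mean squared error rate $\bar D/T$ over clocks with $D\le\bar D$, provided that $T/\bar D$ exceeds an absolute constant.

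## 1 Introduction

Navigation, communication and timekeeping rely on predicting atomic clocks over long horizons. The standard model writes the clock reading deviation as a polynomial plus $n$ Wiener and integrated Wiener processes with intensities $q_1^2,\ldots,q_n^2$ [1]. The highest-order noise eventually dominates the prediction error, but in a short record it is hidden by the other components.

Ishizaki, Ichimura, Kawaguchi, Yano and Hanado [2] studied this model for arbitrary $n$. They showed that a weighted sum of $N+1$ equally spaced readings can produce an independent and identically distributed (IID) Gaussian series only if $N\ge n$, and that the weights must be binomial if $N=n$. The binomial weights define the higher-order Allan variance. They proposed it for analyzing the order of a clock, and remarked that higher orders call for longer measurements.

This leaves two questions. How long must the measurement be, and do the binomial weights come close to that limit? Uniqueness does not answer the second question, because many weight sets are admissible when $N>n$.

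We answer both for the problem of deciding whether $q_n=0$ or $q_n>0$. The order $n$ is given, the readings are exact, and the initial values are unknown under both hypotheses. The relevant time constant is

$$
D(q):=\frac1\pi\int_0^\infty\log\Bigg(\sum_{k=0}^{n-1}\frac{q_{n-k}^2}{q_n^2}\,\omega^{2k}\Bigg)\frac{d\omega}{\omega^2}.\tag{1}
$$

The first contribution is a lower bound for every clock and every test. Theorem 1 implies that error probabilities below $1/4$ require a record longer than $D(q)/2$, however densely it is sampled and even if the test is designed for the true intensities.

Vernotte et al. [3] asked which variance detects a slow noise from the shortest record, and compared three variances by simulation. Tests for a random walk or integrated Wiener component in white noise are classical [4], [5]. When only $q_1$ and $q_n$ are nonzero, the best signal-to-noise ratio of one weighted sum is given by a higher-order Wirtinger constant, whose asymptotics are due to Böttcher and Widom [6]. We are not aware of an earlier bound covering all tests, all orders and all mixtures of the $n$ noises. Logarithmic integrals such as (1) come from Denjoy–Carleman theory [7, Sec. 1.3].

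The second contribution is the exact asymptotic loss of the higher-order Allan variance. Theorem 2 covers threshold tests on any positive combination of squared differences of orders $N\ge n$. This includes the overlapping version left for future work in [2]. The worst-case ratio of the required length to $D(q)$ is asymptotic to $(2\pi/e)\sqrt{3n/\log n}$.

The third contribution removes this loss. We choose aggregation weights by least squares on an initial segment and apply them to the rest of the record. Theorem 3 gives a test with an exact false alarm probability that matches Theorem 1 up to a factor independent of $n$ and $q$. Theorem 4 gives the minimax rate for estimating $q_n^2$ under a bound on $D(q)$, again uniformly in $n$. By comparison, the recent identification methods in [8] treat ensembles of second-order clocks with measurement noise, and their accuracy is assessed numerically.

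Our construction combines known devices: Capon's minimum-variance filter [9], prefiltering before long-run variance estimation [10], and bias cancellation between two block lengths [11]. What we add is the proof that the combination reaches the time constant (1).

Section 2 describes the model. Sections 3, 4 and 5 contain the three contributions in turn, and Section 6 concludes.

**Notation.** The symbol $C$ denotes a positive absolute constant that may change from line to line. A subscript, as in $C_\varepsilon$, shows its only dependence. We write $\|\cdot\|$ for the $L^2$ or Euclidean norm, $\|\cdot\|_I$ for the Euclidean norm over an index set $I$, and $\|\cdot\|_F$ for the Frobenius norm. Fourier transforms are $\hat\phi(\omega)=\int\phi(t)e^{-\mathrm i\omega t}dt$ and $\hat v(\theta)=\sum_jv_je^{-\mathrm ij\theta}$, and $*$ is convolution. Finally, $\operatorname{sinc}u=(\sin u)/u$ and $\triangle_\tau y(t)=y(t+\tau)-y(t)$.

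## 2 Description of Atomic Clock Models

### 2.1 Continuous-Time Models

Let $n\ge2$. As in [1], [2], the clock reading deviation is

$$
y(t)=\sum_{i=1}^n\frac{c_it^{i-1}}{(i-1)!}+\sum_{i=1}^nq_i\int_0^t\frac{(t-s)^{i-1}}{(i-1)!}\,dB_i(s),\tag{2}
$$

where $c\in\mathbb R^n$, $q_i\ge0$, and $B_1,\ldots,B_n$ are independent standard Wiener processes.

A finite sum $Z=\sum_j\alpha_jy(t_j)$ is a *drift-free aggregation* if its weights annihilate all polynomials of degree less than $n$. Its *kernel* is

$$
\phi(s):=\sum_j\alpha_j\frac{(t_j-s)_+^{n-1}}{(n-1)!},\qquad s\in\mathbb R.
$$

The kernel vanishes outside $[\min t_j,\max t_j]$ and has $n-1$ weak derivatives in $L^2(\mathbb R)$. Since $\phi^{(n)}=(-1)^n\sum_j\alpha_j\delta_{t_j}$, we have

$$
|\hat\phi(\omega)|=|\omega|^{-n}\Big|\sum_j\alpha_je^{-\mathrm i\omega t_j}\Big|.\tag{3}
$$

Substitution into (2) gives $Z=\sum_{k=0}^{n-1}(-1)^kq_{n-k}\int\phi^{(k)}dB_{n-k}$. Thus drift-free aggregations are jointly Gaussian and centered. Two of them, with kernels $\phi$ and $\psi$, have covariance

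$$
\sum_{k=0}^{n-1}q_{n-k}^2\langle\phi^{(k)},\psi^{(k)}\rangle.\tag{4}
$$

In particular, drift-free aggregations on non-overlapping time intervals are independent.

### 2.2 Differenced Discrete-Time Models

For a sampling period $\tau$, let

$$
z_j:=\tau^{1/2-n}\,\triangle_\tau^ny(j\tau),\qquad j=0,1,\ldots.
$$

By (3) and (4), this sequence is stationary, with $\mathbb E[z_jz_0]=\frac1{2\pi}\int_{-\pi}^\pi f(\theta)e^{\mathrm ij\theta}d\theta$ and

$$
f(\theta)=\sum_{k=0}^{n-1}q_{n-k}^2\Big(\frac{2\sin(\theta/2)}{\tau}\Big)^{2k}A_{n-k}(\theta),\qquad
A_m(\theta):=\sum_{l\in\mathbb Z}\operatorname{sinc}^{2m}(\theta/2+\pi l).\tag{5}
$$

The covariances vanish at lags $n$ and beyond. Hence $f$ is a trigonometric polynomial of degree less than $n$, and $f(0)=q_n^2$.

We have $A_1\equiv1$, and for $|\theta|\le\pi$ the largest term of $A_m$ is the one with $l=0$. Together with $\operatorname{sinc}u\le e^{-u^2/6}$ for $|u|\le\pi$, this gives

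$$
\operatorname{sinc}^{2m}(\theta/2)\le A_m(\theta)\le\operatorname{sinc}^{2m-2}(\theta/2)\le e^{-(m-1)\theta^2/12},\qquad|\theta|\le\pi.\tag{6}
$$

Using the lower bound on $|\theta|\le n^{-1/2}$ and the upper bound everywhere, we obtain

$$
C^{-1}n^{-1/2}\le\int_{-\pi}^\pi A_n(\theta)\,d\theta=\int_{\mathbb R}\operatorname{sinc}^{2n}(\theta/2)\,d\theta\le Cn^{-1/2}.\tag{7}
$$

## 3 Lower Bound on Measurement Time

### 3.1 Formulation

Put $q^\circ:=(q_1,\ldots,q_{n-1},0)$, and let $\mathcal Q_n$ be the set of $q\in[0,\infty)^n$ with $q_n>0$ and $q^\circ\ne0$. We wish to distinguish $q$ from $q^\circ$. In state-space terms, we ask whether the last state of the clock is a random walk or an unknown constant.

**Definition 1.** A *test of length $T$* is a possibly randomized rule that chooses between "detection" and "no detection" from finitely many readings at prescribed times in $[0,T]$. Its *error probabilities at $q\in\mathcal Q_n$* are

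$$
\sup_c\mathbb P_{q^\circ,c}(\text{detection}),\qquad\sup_c\mathbb P_{q,c}(\text{no detection}).
$$

It is *$\varepsilon$-reliable at $q$* if both are at most $\varepsilon$.

For $q\in\mathcal Q_n$, write

$$
b_k:=q_{n-k}/q_n,\qquad W(\omega):=\sum_{k=0}^{n-1}b_k^2\omega^{2k}.
$$

Let $p$ be the real polynomial with $p(0)=1$, all zeros in the open left half-plane, and $|p(\mathrm i\omega)|^2=W(\omega)$. Its degree is between $1$ and $n-1$. Let $g$ be the causal impulse response of $1/p$. Poisson's formula reads

$$
\log|p(s+\mathrm i\omega)|^2=\frac1\pi\int_{\mathbb R}\frac{s\log W(\xi)}{s^2+(\omega-\xi)^2}\,d\xi,\qquad s>0.\tag{8}
$$

Setting $\omega=0$, dividing by $2s$ and letting $s\to0$ gives $D(q)=p'(0)$. Thus $D=D(q)$ is the zero-frequency group delay of the filter $1/p$.

### 3.2 Analysis

We first show that this filter delivers little energy early in its response.

**Lemma 1.** For every $q\in\mathcal Q_n$, we have $\int_0^{D/4}g(t)^2dt\le1/D$.

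*Proof.* The claim is invariant under a change of time unit, so assume $W(1)=2$. The function

$$
H(\omega):=\max\Big\{0,\ \log\frac{W(\omega)-1}{\omega^2}\Big\}
$$

is even, nondecreasing in $|\omega|$, and zero on $[-1,1]$. Checking $|\omega|\le1$ and $|\omega|\ge1$ separately gives

$$
\tfrac12(1+\omega^2)e^{H(\omega)}\le W(\omega)\le(1+\omega^2)e^{H(\omega)}.\tag{9}
$$

Let $\tilde H(\omega):=\frac1\pi\int H(\xi)\{1+(\omega-\xi)^2\}^{-1}d\xi$. The sublevel sets of $H$ are centered intervals, so $\tilde H(\omega)\ge\tilde H(0)$. The upper bound in (9) yields

$$
D\le1+\frac1\pi\int_1^\infty\frac{H(\xi)}{\xi^2}\,d\xi\le1+\tilde H(0).
$$

The lower bound in (9) and formula (8) then yield

$$
\log|p(1+\mathrm i\omega)|^2\ge\log\frac{4+\omega^2}{2}+\tilde H(\omega)\ge\log\frac{4+\omega^2}{2}+D-1.
$$

By Plancherel's theorem,

$$
\int_0^\infty e^{-2t}g(t)^2dt=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|p(1+\mathrm i\omega)|^2}\le\frac12e^{1-D}.
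$$

Therefore $\int_0^{D/4}g^2\le\frac12e^{1-D/2}\le1/D$, because $ue^{1-u}\le1$. ∎

The next lemma is the usual reduction by invariance.

**Lemma 2.** Fix the reading times and two intensity vectors. Suppose that the two joint laws of the drift-free aggregations of these readings have total variation distance at most $\delta$. Then, for any test between the two vectors, the error probabilities maximized over $c$ sum to at least $1-\delta$.

*Proof.* Couple the two reading vectors with $c=0$ so that their drift-free aggregations agree with probability at least $1-\delta$. On this event, the vectors differ by the values of a polynomial of degree less than $n$.

Now draw $c$ independently from $\mathcal N(0,\sigma^2I)$. The total variation distance between this law and any fixed translate tends to zero as $\sigma\to\infty$. By conditioning on the coupling and using dominated convergence, the distance between the two laws of the readings has upper limit at most $\delta$. Errors maximized over $c$ are at least the errors averaged over $c$. ∎

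**Theorem 1.** Let $n\ge2$, $q\in\mathcal Q_n$ and $T\le D(q)/2$. For every test of length $T$, the error probabilities at $q$ sum to at least $1-T/D(q)$. In particular, if $\varepsilon<1/4$, every test that is $\varepsilon$-reliable at $q$ has length greater than $D(q)/2$.

*Proof.* Rescale $y$ so that $q_n=1$. Choose a basis $Z_1,\ldots,Z_J$ of the drift-free aggregations of the readings that is orthonormal under $q$ and orthogonal under $q^\circ$. Let $\phi_j$ be the kernels, and put $s_j:=\|\phi_j\|^2$. By (4), the kernels are orthogonal in $L^2$, and $Z_j$ has variance $1-s_j>0$ under $q^\circ$.

The functions $u_j:=p(d/dt)\phi_j$ are supported in $[0,T]$. They are orthonormal by (4) and Plancherel's theorem. Since $\phi_j=g*u_j$, Bessel's inequality gives

$$
\sum_j\phi_j(t)^2\le\int_0^tg^2.
$$

Applying this argument to $\phi_j(T-\cdot)$ gives the same bound with $T-t$ as the upper limit. Hence, for any $T$,

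$$
\sum_js_j\le T\int_0^{T/2}g^2.\tag{10}
$$

For $T\le D/2$, the right-hand side is at most $T/D$ by Lemma 1.

The density of $\mathcal N(0,1)$ is at least $\sqrt{1-s}$ times that of $\mathcal N(0,1-s)$, so their total variation distance is at most $s$. The $Z_j$ are independent under both hypotheses. Their joint laws are therefore within $\sum_js_j\le T/D$, and Lemma 2 applies. ∎

The bound does not depend on the number of readings, so faster sampling cannot replace a longer measurement.

### 3.3 Example

Comparing coefficients in $|p(\mathrm i\omega)|^2=W(\omega)$ gives

$$
D=\frac{q_1}{q_2}\quad(n=2),\qquad D=\sqrt{\frac{q_2^2}{q_3^2}+\frac{2q_1}{q_3}}\quad(n=3).
$$

If $q_{n-k}$ is the only nonzero lower-order intensity, integration by parts in (1) gives

$$
D=\frac{b_k^{1/k}}{\sin(\pi/2k)}.\tag{11}
$$

Finally, let $q_i=q_nT_0^{\,n-i}$, so that all $n$ noise spectra cross at the angular frequency $1/T_0$. The zeros of $p$ are $\mathrm ie^{\mathrm i\pi j/n}/T_0$ for $1\le j<n$, so $D=T_0\cot(\pi/2n)$. For these clocks, the necessary measurement time grows at least linearly with the order, whatever statistic is used. This gives a rigorous form to the remark in [2] on long measurements.

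## 4 Measurement Time of Higher-Order Allan Variance

### 4.1 Definition

The Allan variance of order $N$ is a normalization of $\mathbb E[\{\triangle_\tau^Ny(t)\}^2]$. Its overlapping and non-overlapping estimates both have the following form.

**Definition 2.** An *Allan test* of length $T$ declares detection when

$$
V=\sum_{j=1}^J\lambda_j\big\{\triangle_{\tau_j}^{N_j}y(t_j)\big\}^2
$$

exceeds a fixed threshold, where $\lambda_j>0$, $\tau_j>0$, $N_j\ge n$ and $[t_j,t_j+N_j\tau_j]\subset[0,T]$. Let $T_{\rm A}(q,\varepsilon)$ be the infimum of the lengths of Allan tests that are $\varepsilon$-reliable at $q$.

Every parameter of the test may depend on $q$. Orders below $n$ are excluded because those differences depend on the unknown initial values.

### 4.2 Analysis

We use the Carbery–Wright inequality [12] in the following form. If $P$ is a polynomial of degree at most two in a Gaussian vector and $\mathbb E[P^2]\ge1$, then $\mathbb P(|P|\le u)\le C\sqrt u$ for all $u>0$.

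**Lemma 3.** Let $X,X'$ be independent centered Gaussian vectors with covariance matrices $R,S$, and let $0<\varepsilon<1/2$. Suppose that, for some $\rho$,

$$
\mathbb P(\|X+X'\|^2>\rho)-\mathbb P(\|X\|^2>\rho)\ge1-2\varepsilon.
$$

Then $\|R\|_F\le C_\varepsilon\operatorname{tr}S$.

*Proof.* We may assume $\|R\|_F=1$ and $0<\delta:=\operatorname{tr}S\le1$. Then

$$
\mathbb E\big|\|X+X'\|^2-\|X\|^2\big|\le\delta+2\sqrt{\operatorname{tr}RS}\le3\sqrt\delta.
$$

The variance of $\|X\|^2-\rho$ is $2$. The Carbery–Wright and Markov inequalities thus give $1-2\varepsilon\le C\sqrt u+3\sqrt\delta/u$ for all $u>0$. Taking $u=\delta^{1/3}$ gives $1-2\varepsilon\le C\delta^{1/6}$. ∎

**Theorem 2.** For fixed $0<\varepsilon<1/2$, as $n\to\infty$,

$$
\sup_{q\in\mathcal Q_n}\frac{T_{\rm A}(q,\varepsilon)}{D(q)}=\Big(\frac{2\pi}{e}+o(1)\Big)\sqrt{\frac{3n}{\log n}}.
$$

*Proof.* We begin with the lower bound. Let $k:=\lceil\frac14\log n\rceil$, take $q_n=q_{n-k}=1$, and set the other intensities to zero. By (11), $D=(1+o(1))(\log n)/(2\pi)$.

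Consider an $\varepsilon$-reliable Allan test of length $T$. Let $\phi_j$ be the kernel of $\sqrt{\lambda_j}\,\triangle_{\tau_j}^{N_j}y(t_j)$. Let $S$ and $R$ be the Gram matrices of the $\phi_j$ and of the $\phi_j^{(k)}$, respectively. By (4) and Lemma 3, $\|R\|_F\le C_\varepsilon\operatorname{tr}S$.

Put

$$
\theta_n:=\sqrt{3\log n/n},\qquad\Omega:=n\theta_n/T,
$$

and define $\kappa$ by $\hat\kappa(\omega)=\omega^{-2k}\mathbf 1_{|\omega|>\Omega}$. Then $\|\kappa\|^2\le\Omega^{1-4k}$. The function $\Phi(s,t):=\sum_j\phi_j^{(k)}(s)\phi_j^{(k)}(t)$ is supported in $[0,T]^2$ and has $L^2$ norm $\|R\|_F$. By the Cauchy–Schwarz inequality,

$$
\sum_j\frac1{2\pi}\int_{|\omega|>\Omega}|\hat\phi_j|^2d\omega=\iint\kappa(s-t)\Phi(s,t)\,ds\,dt\le C_\varepsilon\sqrt{T\Omega}\;\Omega^{-2k}\operatorname{tr}S.\tag{12}
$$

We next bound the left-hand side from below. Let $\mu_N$ be the probability measure on $\mathbb R$ with density proportional to $\sin^{2N}(\theta/2)\,\theta^{-2n}$. By (3), the fraction of $\|\phi_j\|^2$ carried by $|\omega|>\Omega$ is $\mu_{N_j}(|\theta|>\Omega\tau_j)$. Since $\tau_j\le T/n$, this is at least $\mu_{N_j}(E)$, where

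$$
E:=\{\theta:|\sin(\theta/2)|>\sin(\theta_n/2)\}.
$$

For $N\ge n$, the ratio $d\mu_N/d\mu_n$ is a nondecreasing function of $|\sin(\theta/2)|$. Hence $\mu_N(E)\ge\mu_n(E)$. For large $n$, the interval $(\theta_n,\theta_n+n^{-1/2})$ lies in $E$, and on it

$$
\operatorname{sinc}^{2n}(\theta/2)=\exp\{-n\theta^2/12+O(n\theta^4)\}=n^{-1/4-o(1)}.
$$

With (7), this gives $\mu_n(E)\ge n^{-1/4-o(1)}$.

The left-hand side of (12) is therefore at least $n^{-1/4-o(1)}\operatorname{tr}S$. Since $\sqrt{T\Omega}=n^{1/4+o(1)}$, we obtain $\Omega^{2k}\le n^{1/2+o(1)}$, that is, $\Omega\le e+o(1)$. These estimates are uniform over the tests. Thus

$$
T\ge(1-o(1))\frac{\sqrt{3n\log n}}e,
$$

and division by $D$ proves the lower bound.

For the upper bound, take any $q\in\mathcal Q_n$, normalized so that $q_n=1$, and fix $\gamma>1$. Since $W\ge1+b_k^2\omega^{2k}$, formula (11) gives $b_k\le(\pi D/2k)^k$ for all $k\ge1$. The inequality $(a/t)^t\le e^{a/e}$ then gives $b_k^2\omega^{2k}\le\gamma^{-2k}e^{\gamma\pi D|\omega|/e}$. Hence

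$$
W(\omega)\le C_\gamma e^{\gamma\pi D|\omega|/e}.
$$

Choose

$$
\beta:=\frac1\gamma\sqrt{\frac{(n-1)\log n}{12}},\qquad\tau:=\frac{\gamma\pi D}{e\beta},\qquad J:=\Big\lceil\frac n{\log n}\Big\rceil,
$$

and use the overlapping statistic $V=\sum_{j=0}^{J-1}z_j^2$. By (5) and (6),

$$
f(\theta)\le W(\theta/\tau)\operatorname{sinc}^{2n-2}(\theta/2)\le C_\gamma e^{\beta|\theta|-(n-1)\theta^2/12}.
$$

The spectral density under $q^\circ$ is $f-A_n\le f$. Under either hypothesis, therefore,

$$
\operatorname{Var}V\le\frac J\pi\int_{-\pi}^\pi f^2\le C_\gamma Jn^{-1/2}e^{6\beta^2/(n-1)}=C_\gamma Jn^{-1/2+1/(2\gamma^2)}.
$$

By (7), the two means of $V$ differ by $\frac J{2\pi}\int A_n\ge C^{-1}Jn^{-1/2}$. The ratio of the variance to the squared difference is at most $C_\gamma n^{1/2+1/(2\gamma^2)}/J$, which tends to zero uniformly in $q$.

By Chebyshev's inequality, the threshold midway between the means is $\varepsilon$-reliable for large $n$. The length of this test is

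$$
(n+J-1)\tau=(1+o(1))\,\gamma^2\,\frac{2\pi}e\sqrt{\frac{3n}{\log n}}\;D.
$$

Letting $\gamma\downarrow1$ completes the proof. ∎

Theorem 2 shows that raising the difference order, overlapping, and pooling averaging times cannot prevent an unbounded loss. It also holds if all intensities must be positive, as in [2]. Indeed, making the zero intensities in the lower bound slightly positive can only increase $\|R\|_F$, and changes $D$ arbitrarily little.

## 5 Data-Driven Aggregation

### 5.1 Definition

Fix a sampling period $\tau$ and put $\ell:=n\tau$. Let $K$ be the absolute integer in Lemma 5 below, and let $I:=\{n,\ldots,(2K+1)n-1\}$.

**Definition 3.** The *trained filter* $w^\star$ is the least-norm solution of

$$
\text{minimize }\|w*z\|_I^2\quad\text{over }w=(w_0,\ldots,w_{n-1})\in\mathbb R^n\text{ with }\sum_jw_j=1.\tag{13}
$$

For integers $M\ge2$ and $a\ge2K+2$, the *block sum of size $M$* starting at time $a\ell$ is

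$$
Y_M:=\sum_{j=(a+1)n}^{(a+M+1)n-1}(w^\star*z)_j.
$$

Training uses readings in $[0,(2K+2)\ell]$, whereas $Y_M$ applies the trained filter to readings in $[a\ell,(a+M+2)\ell]$. Given the training data, block sums on non-overlapping intervals are thus independent centered Gaussian variables. Those of equal size form an IID aggregated process of the type studied in [2].

Let $U_M$ be the conditional variance of $Y_M$. The filtered sequence has spectral density $F:=f|\hat w^\star|^2$, which has degree less than $2n$ and satisfies $F(0)=q_n^2$. If $F_l$ are its Fourier coefficients, then $U_M=\sum_l(Mn-|l|)F_l$. Hence

$$
U_M=U_2+(M-2)\,nq_n^2,\qquad U_2=\frac1{2\pi}\int_{-\pi}^\pi F(\theta)\frac{\sin^2(n\theta)}{\sin^2(\theta/2)}\,d\theta.\tag{14}
$$

These identities also hold when $q_n=0$, and $U_2>0$ whenever $q\ne0$. The lower-order noises enter only through $U_2$, which we now bound.

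### 5.2 Analysis

We first show that a good filter exists. We use the classical construction of smooth functions by convolving uniform densities [7, Sec. 1.3].

**Lemma 4.** Let $q\in\mathcal Q_n$ and $\ell\ge4\pi D(q)$. Some deterministic $w$ that is feasible in (13) satisfies $\mathbb E[(w*z)_j^2]\le8q_n^2/(3n)$.

*Proof.* Let $m$ be the largest index with $b_m>0$. As a function of $\log\omega$, the quantity $\log\max_kb_k\omega^k$ is convex and piecewise linear, with integer slopes from $0$ to $m$. Thus there are $a_1\ge\cdots\ge a_m>0$ such that

$$
\max_kb_k\omega^k=\prod_{j=1}^m\max\{1,a_j\omega\},\qquad\omega>0.
$$

Taking $\omega=1/a_k$ gives $b_k\le a_1\cdots a_k$. Since $W$ dominates the square of this product, (1) gives $D\ge\frac2\pi\sum_ja_j$.

Let $u$ be the convolution of the uniform densities on $[0,\ell/2],[0,4a_1],\ldots,[0,4a_m]$. It is supported in $[0,\ell]$. The derivative of the uniform density on $[0,4a_j]$ is a measure of total variation $1/(2a_j)$. Hence

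$$
b_k\|u^{(k)}\|\le2^{-k}\sqrt{2/\ell},\qquad0\le k\le m.
$$

Set $w_j:=\int_{j\tau}^{(j+1)\tau}u$. By the Cauchy–Schwarz inequality, the $k$th difference of $w$ has squared norm at most $\tau\|\triangle_\tau^ku\|^2\le\tau^{2k+1}\|u^{(k)}\|^2$. Using (5) and $A_{n-k}\le1$, we obtain

$$
\frac1{2\pi}\int_{-\pi}^\pi f|\hat w|^2\le q_n^2\,\tau\sum_{k=0}^mb_k^2\|u^{(k)}\|^2\le\frac{8q_n^2}{3n}.\qquad∎
$$

We must also rule out overfitting, since (13) fits $n$ coefficients to only $2Kn$ dependent observations. An unweighted eigenvalue bound cannot do this uniformly in $n$: Onatski and Kargin [13] proved that the normalized smallest singular value of a Gaussian Toeplitz matrix of fixed aspect ratio tends to zero. The next lemma allows a mild loss at high frequencies. Its proof uses the standard combination of nets and small-ball estimates, as in [14].

We need the Remez inequality of Tikhonov and Yuditskii [15]. Suppose that a polynomial of degree at most $m$ has modulus at most $1$ on the unit circle outside a set of measure $s\in(0,2\pi)$. Then its modulus on the whole circle is at most $\mathsf T_m(\sec(s/4))$, where $\mathsf T_m$ is the Chebyshev polynomial. For $s\le\pi/2$, this bound is at most $e^{ms/3}$.

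**Lemma 5.** There is an absolute integer $K$ with the following property. Let $(\xi_j)_{j\in\mathbb Z}$ be IID standard Gaussian, let $d\ge1$ be an integer, and let $I$ consist of $Kd$ consecutive integers. Define

$$
\Gamma:=\sup_{v,\ |\theta|\le\pi}\frac{|\hat v(\theta)|}{(1+d|\theta|)^{1/4}\,\|v*\xi\|_I},
$$

where $v$ ranges over nonzero real sequences supported in $\{0,\ldots,d-1\}$. Then $\mathbb E[\Gamma^5]\le C$.

*Proof.* Fix an integer $r_*\ge3$. For each integer $0\le l\le\pi d$, put

$$
r:=r_*+\lceil\tfrac14\log(1+l)\rceil,\qquad\bar r:=\min\{r,d\}.
$$

Let $\mathcal X_l$ be the set of real sequences $x$ supported in $\{-d,\ldots,2d-1\}$ for which some $\theta_*\in[0,\pi]$ with $\lfloor d\theta_*\rfloor=l$ satisfies

$$
|\hat x(\theta_*)|\ge\tfrac12,\qquad|\hat x(\theta)|\le(1+t)\min\{1,(\pi r/t)^{2r}\}\quad\text{for }0\le\theta\le\pi,\tag{15}
$$

where $t:=d|\theta-\theta_*|$. Let $I'$ be $I$ with $d$ points removed from each end. We claim that

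$$
\mathbb P\Big(\inf_{x\in\mathcal X_l}\|x*\xi\|_{I'}<e^{-r}\Big)\le Ce^{-6r}.\tag{16}
$$

*Step 1: one sequence.* Fix $x\in\mathcal X_l$, and let $s$ be the measure of $\{\theta\in[-\pi,\pi]:|\hat x(\theta)|>e^{-r/2}\}$. If $s\le\pi/2$, the Remez inequality gives $\frac12\le e^{-r/2+ds}$, so $s\ge r/(4d)$. In every case, $s\ge\bar r/(4d)$.

Let $\Sigma$ be the covariance matrix of $x*\xi$ on $I'$. The determinant of a Toeplitz covariance matrix is a product of one-step prediction error variances. Each is at least the infinite-past error given by the Kolmogorov–Szegő formula. Therefore

$$
\log\det(\mathrm{Id}+e^{2r}\Sigma)\ge\frac{(K-2)d}{2\pi}\int_{-\pi}^\pi\log(1+e^{2r}|\hat x|^2)\,d\theta\ge\frac{(K-2)r\bar r}{8\pi}.
$$

Markov's inequality applied to $\exp(-e^{2r}\|x*\xi\|_{I'}^2/2)$ gives

$$
\mathbb P\big(\|x*\xi\|_{I'}\le2e^{-r}\big)\le e^2\det(\mathrm{Id}+e^{2r}\Sigma)^{-1/2}\le e^{2-(K-2)r\bar r/(16\pi)}.\tag{17}
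$$

*Step 2: a net.* Expand $x=\sum_\nu x^{(\nu)}e_\nu$ in the real Fourier basis on $\{-d,\ldots,2d-1\}$. Here $e_\nu(j)$ is $d^{-1}\cos(j\theta_\nu)$ or $d^{-1}\sin(j\theta_\nu)$, with $\theta_\nu\in[0,\pi]\cap\frac{2\pi}{3d}\mathbb Z$. We have $|x^{(\nu)}|\le|\hat x(\theta_\nu)|$ and $\|e_\nu\|^2\le3/d$. Put

$$
t_\nu:=|d\theta_\nu-l|,\qquad\eta_\nu:=e^{-7r}(1+t_\nu)^{-2}.
$$

Note that $t_\nu$ differs from $d|\theta_\nu-\theta_*|$ by at most $1$. If $L$ is a sufficiently large absolute constant and $t_\nu>Lr$, then (15) and $r\ge3$ give

$$
(1+t_\nu)^2|x^{(\nu)}|\le8t_\nu^3(2\pi r/t_\nu)^{2r}\le8r^3(4\pi^2/L)^r\le\tfrac12e^{-7r}.
$$

Thus $|x^{(\nu)}|\le\eta_\nu/2$ for these indices. At most $C\bar r$ indices remain, and they satisfy $|x^{(\nu)}|/\eta_\nu\le e^{Cr}$.

Classify the sequences by the values $\lfloor x^{(\nu)}/\eta_\nu\rfloor$ at the remaining indices. This splits $\mathcal X_l$ into at most $e^{L'r\bar r}$ classes, where $L'$ is absolute and does not depend on $K$. Any two members $x,x'$ of one class satisfy

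$$
\|(x-x')*\xi\|_{I'}\le\Xi:=\sum_\nu\eta_\nu\|e_\nu*\xi\|_{I'}.
$$

Fix $K$ with $(K-2)/(16\pi)\ge L'+6$, and choose one representative of each class. By (17), all representatives satisfy $\|x*\xi\|_{I'}>2e^{-r}$, except with probability at most $e^{2-6r}$. Moreover, $\mathbb E[\Xi]\le\sqrt{3K}\sum_\nu\eta_\nu\le Ce^{-7r}$, so $\mathbb P(\Xi>e^{-r})\le Ce^{-6r}$. This proves (16).

*Step 3: localization.* The probabilities in (16) sum over $l$ to at most $Ce^{-6r_*}$. Suppose that none of those events occurs.

Given $v\ne0$, let $\theta_*\in[0,\pi]$ maximize $|\hat v(\theta)|(1+d\theta)^{-1/4}$, and rescale $v$ so that $|\hat v(\theta_*)|=1$. Then $|\hat v(\theta)|\le1+d|\theta-\theta_*|$ on $[0,\pi]$.

Take $l=\lfloor d\theta_*\rfloor$, its associated $r$, and $m:=\lceil d/r\rceil$. Let $\chi$ be the symmetric probability sequence with

$$
\hat\chi(\theta)=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^{2r}.
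$$

It is supported in $|j|\le r(m-1)<d$. For $|\theta|\le\pi$, it satisfies $0\le\hat\chi(\theta)\le\min\{1,(\pi r/(d|\theta|))^{2r}\}$.

Let $x$ be the convolution of $v$ with $(\chi_j\cos j\theta_*)_j$, so that

$$
\hat x(\theta)=\tfrac12\hat v(\theta)\{\hat\chi(\theta-\theta_*)+\hat\chi(\theta+\theta_*)\}.
$$

For $\theta\in[0,\pi]$, the distance from $\theta+\theta_*$ to $2\pi\mathbb Z$ is at least $|\theta-\theta_*|$. Hence $x\in\mathcal X_l$. Young's inequality now gives

$$
\|v*\xi\|_I\ge\|x*\xi\|_{I'}\ge e^{-r}\ge e^{-r_*-1}(1+d\theta_*)^{-1/4}.
$$

We have shown that $\mathbb P(\Gamma>e^{r_*+1})\le Ce^{-6r_*}$ for every integer $r_*\ge3$. The moment bound follows. ∎

**Lemma 6.** If $q\in\mathcal Q_n$ and $\ell\ge4\pi D(q)$, then $\mathbb E[U_2^2]\le Cn^2q_n^4$.

*Proof.* Let $\mathcal E$ be the minimum in (13). It is at most the objective at the filter of Lemma 4. That objective is a sum of $2Kn$ squared centered Gaussian variables, each of variance at most $8q_n^2/(3n)$. By Minkowski's inequality, $(\mathbb E[\mathcal E^{10}])^{1/10}\le Cq_n^2$.

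By the Fejér–Riesz theorem, $f=|\hat h|^2$ for a real sequence $h$ supported in $\{0,\ldots,n-1\}$. We may therefore represent the training sequence as $z=h*\xi$. Applying Lemma 5 with $d=2n$ and $v=w^\star*h$ gives

$$
F(\theta)\le\Gamma^2\mathcal E\,(1+d|\theta|)^{1/2}.
$$

The trigonometric factor in (14) is at most $Cd^2(1+d|\theta|)^{-2}$. Thus $U_2\le Cn\Gamma^2\mathcal E$, and Hölder's inequality gives

$$
\mathbb E[U_2^2]\le Cn^2(\mathbb E[\Gamma^5])^{4/5}(\mathbb E[\mathcal E^{10}])^{1/5}\le Cn^2q_n^4.\qquad∎
$$

### 5.3 Detection and Estimation

**Theorem 3.** For each $0<\varepsilon<1/2$ there is $C_\varepsilon$ with the following property. For all $n\ge2$ and $T>0$, there is a test of length $T$ that depends only on $(n,T,\varepsilon)$, uses at most $C_\varepsilon n$ equally spaced readings, and satisfies:

1. Its probability of detection is exactly $\varepsilon$ for every $c$ and every $q\ne0$ with $q_n=0$.
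2. It is $\varepsilon$-reliable at every $q\in\mathcal Q_n$ with $T\ge C_\varepsilon D(q)$.

*Proof.* Let $M\ge3$ be an integer to be chosen, and set $\ell:=T/(2K+M+8)$. The record holds the training interval, one block sum $Y_2$ and one block sum $Y_M$ on non-overlapping intervals. Declare detection if

$$
|Y_M|>\rho\,|Y_2|,\qquad\rho:=\cot(\pi\varepsilon/2).
$$

If $q_n=0$, then $U_M=U_2>0$ by (14). Given the training data, $Y_M/Y_2$ is standard Cauchy, which proves the first claim.

Now let $q\in\mathcal Q_n$ and $\ell\ge4\pi D(q)$. By (14) and Lemma 6, the probability of no detection is

$$
\mathbb E\Big[\frac2\pi\arctan\Big(\rho\sqrt{U_2/U_M}\Big)\Big]\le\rho\sqrt{\frac{\mathbb E[U_2]}{(M-2)nq_n^2}}\le\frac C{\varepsilon\sqrt{M-2}}.
$$

This is at most $\varepsilon$ for some $M$ depending only on $\varepsilon$. Take $C_\varepsilon=4\pi(2K+M+8)$. ∎

By Theorems 1 and 3, for $\varepsilon<1/4$ the shortest measurement time lies between $D(q)/2$ and $C_\varepsilon D(q)$, for every order and every $q\in\mathcal Q_n$. Knowing the intensities in advance saves at most a constant factor. The same block sums also give an optimal estimation rate.

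**Theorem 4.** There is an absolute constant $C$ such that, for all $n\ge2$, $\bar D>0$ and $T\ge C\bar D$,

$$
\frac3{128}\,\frac{\bar D}T\ \le\ \inf_{\hat Q}\ \sup_{\substack{q\in\mathcal Q_n,\ D(q)\le\bar D\\ c\in\mathbb R^n}}\mathbb E\Big[\Big(\frac{\hat Q}{q_n^2}-1\Big)^2\Big]\ \le\ C\,\frac{\bar D}T.
$$

The infimum is over estimators based on finitely many readings at prescribed times in $[0,T]$. The upper bound is achieved by an estimator that is unbiased on this class.

*Proof.* Take $\ell=4\pi\bar D$. A pair $(Y_2,Y_3)$ occupies time $9\ell$. After training, the record therefore holds $J\ge C^{-1}T/\bar D$ non-overlapping pairs $(Y_{2,j},Y_{3,j})$. Put

$$
\hat Q:=\frac1{nJ}\sum_{j=1}^J\big(Y_{3,j}^2-Y_{2,j}^2\big).
$$

By (14), its conditional mean is $q_n^2$, and its conditional variance is $2\{U_2^2+(U_2+nq_n^2)^2\}/(n^2J)$. Lemma 6 gives the upper bound.

For the lower bound, take $q_{n-1}=\bar D$ and $q_n=1$, and set the other intensities to zero. Obtain $q'$ by raising $q_n^2$ to $1+\eta$, where $\eta:=\sqrt{\bar D/T}\le1$. Both vectors belong to the class by (11).

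Here $g(t)=e^{-t/\bar D}/\bar D$, so (10) gives $\sum_js_j\le T/(2\bar D)$. Under $q'$, the variables $Z_j$ from the proof of Theorem 1 are independent with variances $1+\eta s_j$. The Kullback–Leibler divergence of this law from their law under $q$ is

$$
\frac12\sum_j\{\eta s_j-\log(1+\eta s_j)\}\le\frac{\eta^2}4\sum_js_j^2\le\frac{\eta^2}4\sum_js_j\le\frac18.
$$

By Pinsker's inequality and Lemma 2, the error probabilities of the test that compares an estimator with $1+\eta/2$ sum to at least $3/4$. One of them is at least $3/8$. On the corresponding error event, the relative estimation error is at least $\eta/4$. The risk is thus at least $3\eta^2/128$. ∎

Once $\bar D$ is given, the $n-1$ unknown lower-order intensities cause no loss that grows with $n$.

## 6 Concluding Remarks

We have shown that the time constant (1) is, up to factors independent of the order, the shortest measurement time for detecting the highest-order noise of the standard clock model. Threshold tests on the higher-order Allan variance exceed it by a worst-case factor asymptotic to $(2\pi/e)\sqrt{3n/\log n}$. Aggregation weights learned from the record reduce this factor to a constant.

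The constants in Section 5 are large and have not been optimized, so we do not claim a practical gain for $n=2$ or $3$. Theorem 2 does not cover signed combinations or nonlinear fits of several Allan variances. Sharp constants in Theorems 1 and 3, and extensions to flicker and measurement noise, are left for future work.
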